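# Heterogeneous Agents with Arbitrary Interactions: The Minimax Regret of Every Detection Team

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner repeatedly sends agents of known sensitivity to arms with unknown means and is rewarded for each detection. Gordon, Rolf and Tambe bounded the regret when agents occupy distinct arms, and left open what happens when agents may share an arm and interact. We determine the minimax regret for every team and every interaction rule that treats the arms alike, up to logarithmic factors and an additive term equal to the number of arms. Equivalently, we characterize all permutation-invariant semi-bandits with independent Bernoulli detections. The answer is a weighted mean width of the set of near-optimal allocations. When agents occupy distinct arms, it is proportional to the total absolute deviation of the sensitivities. When independent detectors may overlap, a $T^{1/3}$ regime appears, and a diverse team can reach it while a uniform team of the same size and total effort pays $T^{1/2}$.

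## 1 Introduction

Gordon, Rolf and Tambe [1] study a stochastic bandit with $A$ agents and $N$ arms, in which agent $a$ on arm $n$ earns a reward distributed as $\mathrm{Bern}(s_a\mu_n)$. The sensitivities $s_a$ are known and the means $\mu_n$ are not. Their Min-Width algorithm has regret $\tilde O(A\sqrt{NT}\,s_{\max}/s_{\min}+AN)$ over $T$ steps, where tildes hide logarithmic factors. Their experiments suggest that the spread of the sensitivities governs what is at stake, but they prove no lower bound. Among their open directions is a model in which agents on the same arm interact.

Both issues belong to one question: how hard is the learning problem faced by a given team? We answer it without choosing a particular model of interaction. For every team and interaction rule, the minimax regret $R_T^\star$ satisfies

$$R_T^\star+N=\tilde\Theta(\Gamma_T+N),\qquad \Gamma_T=\sup_{\mu,\epsilon}\ \min\Big\{T\epsilon,\ \frac{W(\mu,\epsilon)^2}{\epsilon}\Big\}.$$

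Here $W(\mu,\epsilon)$ is an explicit mean width of the $\epsilon$-optimal allocations (§4). The hidden factors are absolute constants and powers of $\log(NT)$. They do not depend on the team.

The difficulty is the lower bound, because a planner can concentrate its agents on arms that it selects adaptively. Three ideas deal with this. First, symmetry among the arms yields one allocation that explores almost as well as all sorted near-optimal allocations at once. Second, if exceeding that allocation were valuable, linear programming duality would produce a cluster of nearly tied arms that no planner can afford to search. Third, the planner's posterior on the remaining arms barely moves, and a martingale comparison bounds its gain by a small fraction of the mean width.

We give an algorithm in §5, prove both bounds in §6, and evaluate $\Gamma_T$ for specific teams in §7.

## 2 Motivating Domains

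We use two domains from [1].

**Test Allocation.** Tests of different quality are distributed among sites, with at most one test per site. There may be nearly as many tests as sites. Bounds that depend only on $A$ and $N$ then say little, since $N$ identical tests on $N$ sites incur no regret.

**Poaching Prevention.** Several rangers may patrol the same area, and a snare can be removed only once. They might search independently, help each other, or get in each other's way. Each possibility gives a different detection probability for the group, and our theorem covers all of them.

## 3 Related Work

The distinct-arm model of [1] coincides with the position-based click model with known position weights. Lagrée et al. [2] analyze its asymptotic instance-dependent regret, and we use their estimator. For unknown weights, Lattimore et al. [3] and Chen et al. [4] obtain regret $\tilde O(\sqrt{A^3NT})$ and $O(A\sqrt{NT})$, respectively. Kveton et al. [5] establish the rate $\tilde\Theta(\sqrt{ANT})$ for combinatorial semi-bandits, and Grant et al. [6] study imperfect searchers along a perimeter. The minimax lower bounds in this literature concern selected hard action sets rather than each given team.

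Katz-Samuels et al. [7] and Wagenmaker et al. [8] choose experimental designs by minimizing Gaussian widths, an idea related to local Rademacher complexity [9]. Our algorithm follows their template. The main new contribution is a converse that holds against all adaptive planners. The decision-estimation coefficient [10] gives bounds for far more general problems, but its upper and lower bounds are separated by an estimation complexity, which here grows polynomially with $N$. To our knowledge, no earlier result characterizes every permutation-invariant action set up to logarithms.

Independent overlapping detectors form a discrete version of Koopman's search problem [11], in which the means are known. Huang et al. [12] show that curved action sets allow fast rates under full information. Curvature also drives our $T^{1/3}$ regime, although here an arm that receives little effort yields little information.

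## 4 Problem Statement

There are $N\ge2$ arms with independent states $X_{t,n}\sim\mathrm{Bern}(\mu_n)$. A known **interaction rule** $g$ gives each group $G$ of agents a probability $g(G)$ of detecting a state equal to 1, with $g(\emptyset)=0$ and $g(\{a\})=s_a$. At each step the planner chooses a map $f$ from agents to arms out of an allowed family, which is closed under relabeling the arms.

The **profile** of $f$ is the vector $x$ with $x_n=g(f^{-1}(n))$. After choosing profile $x_t$, the planner observes independent detections

$$Y_{t,n}\sim\mathrm{Bern}(x_{t,n}\mu_n)$$

and earns their sum. Learning which members of a group made a detection would reveal nothing further about $\mu$.

We use only that the profiles form a finite, permutation-invariant subset of $[0,1]^N$ other than $\{0\}$. Let $K$ be its convex hull and let $S=\max_{x\in K}\sum_nx_n\le N$. Write $x(Q)=\sum_{n\in Q}x_n$. For $\mu\ge0$ define

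$$V(\mu)=\max_{x\in K}\langle x,\mu\rangle,\qquad \Delta_\mu(x)=V(\mu)-\langle x,\mu\rangle,\qquad K(\mu,\epsilon)=\{x\in K:\Delta_\mu(x)\le\epsilon\}.$$

The minimax regret is

$$R_T^\star=\inf_{\text{planners}}\ \sup_{\mu\in[0,1]^N}\mathbb E\sum_{t=1}^T\Delta_\mu(x_t).$$

Given $\mu$ and $\epsilon>0$, label the arms so that $\mu_1\ge\dots\ge\mu_N$. The **envelope** is

$$q_n=\max_{x\in K(\mu,\epsilon)}\ \min_{j\le n}x_j. \tag{1}$$

It is the largest detection probability that the team can maintain on all of the best $n$ arms while losing at most $\epsilon$ per step. With independent uniform signs $\zeta_n$, put

$$W(\mu,\epsilon)=\mathbb E\max_{x\in K(\mu,\epsilon)}\sum_n\zeta_nx_n\sqrt{\frac{\mu_n}{q_n}},\qquad \Gamma_T=\sup_{\mu\in[0,1]^N,\ \epsilon>0}\min\Big\{T\epsilon,\frac{W(\mu,\epsilon)^2}{\epsilon}\Big\}. \tag{2}$$

By symmetry, $W$ does not depend on how ties are broken. Multiplying $\mu$ and $\epsilon$ by a common factor leaves $W^2/\epsilon$ unchanged.

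Throughout, $L=\lceil\log_2(4NT)\rceil$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $x^\star$ denotes an optimal profile for $\mu$.

## 5 Mean-Width Algorithm

### 5.1 Algorithm Structure

The algorithm works in epochs and halves a tolerance $\epsilon$ after each one. Let $C_0$ be a large absolute constant.

> **Algorithm 1: Mean-Width**
>
> Set $\hat\mu\gets(1,\dots,1)$ and $\epsilon\gets S$. Repeat until time $T$:
> 1. Compute the envelope $q$, width $W$ and allocation $p$ for $(\hat\mu,\epsilon)$.
> 2. For $\lceil C_0L^3(W^2/\epsilon^2+N/\epsilon)\rceil$ steps, play independent random profiles with mean $p$.
> 3. Update $\hat\mu$ by Equation 3 and set $\epsilon\gets\epsilon/2$.

### 5.2 Agent Allocation Strategy

Divide the arms into **bands** $\{n:v<q_n\le2v\}$, for $v=\frac12,\frac14,\dots$. For the last arm $n$ of each nonempty band, take a maximizer in Equation 1. The allocation $p$ is the average of these maximizers.

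### 5.3 Update Rule

The **exposure** of arm $n$ over a period is $c_n=\sum_tx_{t,n}$. Using only the epoch just completed, and reading $0/0$ as $0$, set

$$\hat\mu_n=\min\Big\{2,\ \frac{\sum_tY_{t,n}}{c_n}\Big\}. \tag{3}$$

## 6 Theoretical Results

We use three standard inequalities. Here $\rho$ is a seminorm on $\mathbb R^N$, $\zeta b=(\zeta_nb_n)_n$, and $\|\cdot\|_r$ is the $r$th moment norm, with $r\ge2$.

* **Kahane–Khintchine** [13]. We have $\|\rho(\zeta b)\|_r\lesssim\sqrt r\,\mathbb E\rho(\zeta b)$. For $r=2$ the factor can be taken to be $\sqrt2$ [14].
* **Symmetrization and contraction** [13]. If the $e_n$ are independent and centered and $b_n>0$, then $\|\rho(e)\|_r\le2\big\|\max_n|e_n|/b_n\big\|_r\,\|\rho(\zeta b)\|_r$.
* **Freedman** [15]. Let a martingale start at 0 and have increments bounded by $a$ in absolute value. The probability that it reaches absolute value $\eta$ while its total conditional variance is at most $v$ is at most $2\exp(-\eta^2/(2v+2a\eta/3))$.

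The first two lemmas are the only places in this section, apart from one explicit swap in Proposition 1, where symmetry is used.

**Lemma 1 (Envelope).** *Let $\mu\in[0,2]^N$ be nonincreasing and let $\epsilon>0$.*

*(a) For every set $I$ of arms there is $z\in K(\mu,\epsilon)$, positive and nonincreasing on $I$, such that $\sum_{n\in I}x_n/z_n\le|I|$ for all $x\in K(\mu,\epsilon)$. Consequently,*

$$\sum_n\frac{x_n}{q_n}\le N\quad\text{on }K(\mu,\epsilon),\qquad\text{and}\qquad W(\mu,\epsilon)^2\le NV(\mu). \tag{4}$$

*(b) If $N/T\le\epsilon\le S$, then $q_n\ge\epsilon/(2N)$ and there are at most $L$ nonempty bands. The allocation of §5.2 satisfies $p\in K(\mu,\epsilon)$ and $p_n\ge q_n/(2L)$.*

*Proof.* By symmetry, $K$ contains $(S/N)\mathbf 1$, whose gap is at most $2S$. Mixing it with $x^\star$ gives a strictly positive point of $K(\mu,\epsilon)$. When $\epsilon\le S$, weight $\epsilon/(2S)$ is allowed, so $q_n\ge\epsilon/(2N)$.

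For (a), maximize $\sum_{n\in I}\ln z_n$ over $K(\mu,\epsilon)$. Sorting the coordinates in $I$ preserves the objective and cannot increase the gap, so some maximizer is nonincreasing on $I$. Its first-order condition is the claimed inequality. When $I$ contains all arms, $z_n\le q_n$. The bound on $W$ then follows from Cauchy–Schwarz.

For (b), $1/(2T)\le q_n\le1$ bounds the number of bands. The maximizer chosen for a band is at least $q_n/2$ on each arm $n$ of that band. ∎

**Lemma 2 (Rearrangement).** *Let $d\ge0$, and let $P,Q$ be sets of arms of equal size with $\mu_j\ge\mu_n-d$ for all $j\in P$ and $n\in Q$. Every $x\in K$ has a permutation $x'$ with*

$$x'(P)\ge x(Q),\qquad \Delta_\mu(x')\le\Delta_\mu(x)+d\,x(Q).$$

*Proof.* Pair $P\setminus Q$ with $Q\setminus P$. In each pair $(j,n)$, swap the entries if $x_n>x_j$. This costs at most $dx_n$. ∎

These properties of the envelope give the upper bound.

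**Theorem 1 (Mean-Width Regret Bound).** *For every team, every interaction rule and every $\mu\in[0,1]^N$, Algorithm 1 has expected regret $\lesssim L^4(\Gamma_T+N)$.*

*Proof.* If $S<N/T$, the regret is below $N$, so assume otherwise. Index the quantities of epoch $k$ by $k$, let $T_k$ be its planned length, and put $K_k=K(\hat\mu^k,\epsilon_k)$. A completed epoch has $C_0L^3N/\epsilon_k\le T$. Hence every epoch that starts has $\epsilon_k\ge N/T$, and there are at most $L$ epochs.

We show inductively that, with high probability:

1. $K(\mu,\epsilon_k/2)\subseteq K_k\subseteq K(\mu,2\epsilon_k)$;
2. $\mu\le2\hat\mu^k+r^k$ for some vector $r^k\ge0$ with $\langle x,r^k\rangle\le\epsilon_k$ on $K_k$.

Both hold for $k=1$, with $K_1=K$ and $r^1=0$. Suppose they hold for an epoch $k$ that is completed.

*Estimation error.* By Lemma 1, arm $n$ has expected exposure at least $T_kq_n^k/(2L)\ge C_0L^2/4$. By a Chernoff bound, all exposures satisfy $c_n\ge T_kq_n^k/(4L)$, except with probability $4^{-L}$. Condition on profiles for which this holds.

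The errors $e_n=\sum_tY_{t,n}/c_n-\mu_n$ are then independent and centered. Put $\beta_n=L^2/(T_kq_n^k)\le2/C_0$. Bernstein's inequality and property 2 give

$$\|e_n\|_L\lesssim\sqrt{\mu_n\beta_n}+\beta_n\lesssim b_n:=\sqrt{\hat\mu_n^k\beta_n}+\sqrt{r_n^k\beta_n}+\beta_n.$$

Let $\rho(z)=\max_{x,x'\in K_k}\langle x-x',z\rangle$. Equation 4 and Cauchy–Schwarz give

$$\mathbb E\rho(\zeta b)\le2\Big(\frac{LW_k}{\sqrt{T_k}}+L\sqrt{\frac{N\epsilon_k}{T_k}}+\frac{L^2N}{T_k}\Big)\le\frac{6\epsilon_k}{\sqrt{C_0L}}.$$

A maximum over the arms increases an $L$th moment norm by at most $N^{1/L}\le2$. The first two standard inequalities therefore give $\|\rho(e)\|_L\lesssim\epsilon_k/\sqrt{C_0}$. For large $C_0$, Markov's inequality shows that, except with probability $2\cdot4^{-L}$,

$$\rho(e)\le\epsilon_k/8,\qquad |e_n|\lesssim\sqrt{\mu_n\beta_n}+\beta_n\quad\text{for all }n. \tag{5}$$

In particular $|e_n|\le1$, so $\hat\mu^{k+1}=\mu+e$.

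*Induction step.* By property 1, $|\langle x-x^\star,e\rangle|\le\epsilon_{k+1}/4$ on $K(\mu,\epsilon_{k+1})$. Shrinking other points toward $x^\star$ gives

$$|\langle x-x^\star,e\rangle|\le\tfrac14\max\{\epsilon_{k+1},\Delta_\mu(x)\}\quad\text{for all }x\in K.$$

It follows that $0\le\Delta_{\mu+e}(x^\star)\le\epsilon_{k+1}/4$. Property 1 for $k+1$ now follows from the identity

$$\Delta_{\mu+e}(x)=\Delta_{\mu+e}(x^\star)+\Delta_\mu(x)-\langle x-x^\star,e\rangle. \tag{6}$$

Equation 5 also gives $\mu\le2\hat\mu^{k+1}+r^{k+1}$, where $r^{k+1}$ is an absolute constant times $\beta$. If $x\in K_{k+1}$, then $(x+x^\star)/2\in K_k$, so $\langle x,\beta\rangle\le2L^2N/T_k\le2\epsilon_k/C_0$. This proves property 2.

*Regret.* While property 1 holds, epoch $k$ costs at most $2\epsilon_k\min\{T_k,T\}$ in expectation. Applying Equation 2 to $(\hat\mu^k/2,\epsilon_k/2)$ bounds this by a constant times $L^3(\Gamma_T+N)$. The failure events cost at most $NT\cdot3L\,4^{-L}\le1$. ∎

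We now turn to the converse. Fix a planner whose expected regret is at most $R:=R_T^\star+N$ on every instance. Fix a nonincreasing $\mu\in[0,\frac12]^N$ and a tolerance with

$$64LR/T\le\epsilon\le S. \tag{7}$$

Write $\Delta=\Delta_\mu$ and $K_\epsilon=K(\mu,\epsilon)$, and set

$$T_0=\lceil64LR/\epsilon\rceil\le T,\qquad \sigma_n=\sqrt{\frac{\mu_n}{T_0q_n}},\qquad B=2^{18}L^3.$$

Then $64LR\le T_0\epsilon\le65LR$, and $T_0q_n\ge1$ by Lemma 1.

We run the planner on instances near $\mu$, but stop it according to its gaps under $\mu$. Let $\tau$ be the first time at which $\sum_{t\le\tau}\Delta(x_t)\ge T_0\epsilon/2$, or $T_0$ if that comes first. A single gap is at most $N$. So on every instance and every sample path,

$$\bar x:=\frac{\sum_{t\le\tau}x_t+(T_0-\tau)x^\star}{T_0}\in K_\epsilon,\qquad \sum_{t\le\tau}\big(\epsilon+\Delta(x_t)\big)\ge\frac{T_0\epsilon}{2}. \tag{8}$$

From here on, exposures are counted up to time $\tau$. The next proposition shows that the existence of our planner limits how much can be gained by exceeding the envelope.

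**Proposition 1 (Overexposure Bound).** *Every $y\in K_\epsilon$ satisfies*

$$\sum_{n:\,y_n>Bq_n}y_n\sigma_n\le2^{14}L^{5/2}\epsilon.$$

*Proof.* Fix a band $\{v<q_n\le2v\}$ in which the set $Q_0$ of arms with $y_n>Bq_n$ is nonempty. Put

$$k=|Q_0|,\qquad M=y(Q_0)>kBv,\qquad n_0=\min Q_0,\qquad \sigma=\sqrt{\mu_{n_0}/(T_0v)}.$$

We have $\sigma_n\le\sigma$ on $Q_0$, and there are at most $L$ bands. It therefore suffices to derive a contradiction from

$$M\sigma>2^{14}L^{3/2}\epsilon. \tag{9}$$

*Step 1: a cluster that is expensive to search.* By the minimax theorem, some probability vector $\omega$ on $\{1,\dots,n_0\}$ has $\langle\omega,x\rangle\le q_{n_0}\le2v$ for all $x\in K_\epsilon$. Since $\sum_{j\le N}1/j\le L$, there is a $j$ for which the $j$th largest entry of $\omega$ is at least $1/(jL)$. Let $U_0$ index the $j$ largest entries. Then

$$x(U_0)\le2vL|U_0|\quad\text{on }K_\epsilon.$$

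Lemma 2 with $d=0$ moves $\min\{k,|U_0|\}$ entries of $y$ from $Q_0$ into $U_0$ without leaving $K_\epsilon$. Thus $\min\{k,|U_0|\}Bv\le2vL|U_0|$, which forces $|U_0|\ge kB/(2L)$.

At least three quarters of the arms in $U_0$ have $y_j\le8vL$. Discard the first $k$ of these and call the rest $U$, so that $|U|\ge|U_0|/2\ge16k$. Swapping the entries of $y$ on the discarded arms with those on $Q_0$ raises the reward by at least $(M/2)(\max_{j\in U}\mu_j-\mu_{n_0})$. This gain cannot exceed $\epsilon$. With $d=2\epsilon/M$, we obtain

$$\mu_{n_0}\le\mu_j\le\mu_{n_0}+d\quad(j\in U),\qquad x(U)\le4vL|U|\quad(x\in K_\epsilon). \tag{10}$$

*Step 2: how many good arms to hide.* We choose a number of arms for which finding half of them is not enough. For $i\ge0$, put $k_i=\lfloor k/2^i\rfloor$ and

$$F_i=\max\big\{(2i+1)d\,x(Q)-\Delta(x):\ x\in K,\ Q\subseteq U,\ |Q|\le k_i\big\}.$$

Lemma 2 gives $F_0\ge dM-\epsilon=\epsilon$, while $F_i=0$ once $k_i=0$. Fix an $i$ maximizing $F_i$. Then $F_i\ge\epsilon$, $F_{i+1}\le F_i$, $k_i\ge1$ and $2i+3\le2L$.

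Let $P$ contain each arm of $U$ independently with probability $8k_i/|U|$. Run the planner on

$$\nu=\mu+\lambda\mathbf 1_P,\qquad \lambda=(2i+2)d\le4L\epsilon/M.$$

With $b=512T_0vL\ge1$, Equation 9 gives

$$2b\lambda^2/\mu_{n_0}\le2^{-14}. \tag{11}$$

In particular $\lambda\le\frac12$, so $\nu$ is a valid instance.

*Step 3: most hidden arms are missed.* Call an arm heavy if its exposure exceeds $b$. By Equations 8 and 10, at most $|U|/128$ arms of $U$ are heavy.

Fix $j\in U$ and condition on $P\setminus\{j\}$. Whether $j$ is heavy is determined by observations made while its exposure is at most $b$, together with the planner's own randomness. The one-step divergence satisfies $\mathrm{kl}(x_j(\mu_j+\lambda),x_j\mu_j)\le2x_j\lambda^2/\mu_j$. By the chain rule, Equation 11 and Pinsker's inequality, including $j$ in $P$ changes the probability that $j$ is heavy by at most $1/128$. Hence

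$$\mathbb P(j\text{ heavy}\mid j\in P)\le\mathbb P(j\text{ heavy})+1/128.$$

The set $P'$ of heavy arms in $P$ therefore has $\mathbb E|P'|\le k_i/8$. By Markov's inequality, $|P'|\le k_{i+1}$ with probability at least $3/4$. By Chebyshev's inequality, $k_i\le|P|\le15k_i$ with probability at least $3/4$.

*Step 4: missing them is costly.* Suppose both events occur. Apply Lemma 2 to a maximizer in the definition of $F_i$, moving its entries from $Q$ into $P$. This gives $V(\nu)\ge V(\mu)+F_i$. Since $F_{i+1}\le F_i$, every $x\in K$ also satisfies

$$\lambda x(P')\le\frac{2i+2}{2i+3}\big(F_i+\Delta(x)\big).$$

Therefore

$$\Delta_\nu(x)\ge F_i+\Delta(x)-\lambda x(P)\ge\frac{\epsilon+\Delta(x)}{2L}-\lambda x(P\setminus P').$$

Sum over $t\le\tau$ and use Equation 8 and $M>kBv$. The regret is at least

$$\frac{T_0\epsilon}{4L}-15kb\lambda\ge\frac{T_0\epsilon}{4L}-\frac{30720L^2T_0\epsilon}{B}\ge\frac{T_0\epsilon}{8L}\ge8R.$$

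Both events occur with probability at least $\frac12$. The expected regret, averaged over $P$, is thus at least $4R$, a contradiction. ∎

With overexposed arms under control, we can perturb all the arms at once.

**Theorem 2 (Minimax Lower Bound).** *For every team and every interaction rule, $\Gamma_T\lesssim L^6(R_T^\star+N)$. Together with Theorem 1,*

$$L^{-6}(\Gamma_T+N)\lesssim R_T^\star+N\lesssim L^4(\Gamma_T+N).$$

*Proof.* Halving $\mu$ and $\epsilon$ in Equation 2 loses at most a factor of 2, so take $\mu\in[0,\frac12]^N$. If $\epsilon>S$, then $W^2/\epsilon\le N$ by Equation 4. If $T\epsilon<64LR$, there is nothing to prove. We may thus assume Equation 7.

Let $J=\{n:0<\sigma_n\le\mu_n\}$, and define $D$ by

$$4D\epsilon=\mathbb E\max_{x\in K_\epsilon}\sum_{n\in J}\zeta_n\sigma_nx_n.$$

Outside $J$ we have $\sigma_n\le1/(T_0q_n)$. By Equation 4, $W/\sqrt{T_0}\le4D\epsilon+N/T_0\le(4D+1)\epsilon$. It suffices to show $D\lesssim L^{5/2}$, since then $W^2/\epsilon\lesssim L^5T_0\epsilon\lesssim L^6R$.

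Suppose instead that $D\ge C_1L^{5/2}$ for a large absolute constant $C_1$. Put $\delta_n=\sigma_n/D$ on $J$ and $\delta_n=0$ elsewhere. Run the planner on $\nu=\mu+\xi$, where $\xi=\zeta\delta$. Note that $\nu\in[0,\frac34]^N$.

*Step 1: knowing the signs is valuable.* Let $h(\xi)=\max_{x\in K_\epsilon}\langle x-x^\star,\xi\rangle$, which has mean $4\epsilon$. The function $\max\{h(\xi),h(-\xi)\}$ is a seminorm. By Kahane–Khintchine and Paley–Zygmund, it is at least $2\epsilon$ with probability at least $1/8$. Hence $\mathbb P(h(\xi)\ge2\epsilon)\ge1/16$, and on this event $\Delta_\nu(x^\star)\ge\epsilon$.

Sum Equation 6, with $e=\xi$, over $t\le\tau$. Equation 8 and $\mathbb E\xi=0$ give

$$R\ge\frac{T_0\epsilon}{32}-T_0\,\mathbb E\langle\bar x,\xi\rangle. \tag{12}$$

*Step 2: the posterior moves only on overexposed arms.* The likelihood factors over arms, so the signs remain independent given the history. For $n\in J$, let $m_{t,n}$ be the posterior mean of $\zeta_n$ after $\min\{t,\tau\}$ steps. With $\pi=x_{t,n}(\mu_n+\delta_nm_{t-1,n})$, Bayes' rule gives, for $t\le\tau$ and $x_{t,n}>0$,

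$$m_{t,n}-m_{t-1,n}=\frac{x_{t,n}\delta_n(1-m_{t-1,n}^2)}{\pi(1-\pi)}\,(Y_{t,n}-\pi).$$

These increments are conditionally centered and conditionally independent across arms. Since $x_{t,n}\mu_n/2\le\pi\le\frac34$, each is at most $2/D$ in absolute value and has conditional variance at most $8x_{t,n}\delta_n^2/\mu_n$.

Let $\eta=1/640$. Obtain $m'$ from $m$ by freezing each coordinate when its absolute value first reaches $\eta$, so that $|m'_{t,n}|\le2\eta$. An arm with $\bar x_n\le Bq_n$ accumulates variance at most $8B/D^2$. For large $C_1$, Freedman's inequality and a union bound show that, except with probability $\eta/T$, every frozen arm has $\bar x_n>Bq_n$. Proposition 1 applies to $\bar x$ and gives

$$\mathbb E\sum_{n\in J}\bar x_n\delta_n(m_{\tau,n}-m'_{\tau,n})\le\frac{2^{15}L^{5/2}\epsilon}{D}+\frac{\eta N}{T}\le2\eta\epsilon. \tag{13}$$

*Step 3: small movements are worth little.* Define $\Phi(z)=\max_{x\in K_\epsilon}\sum_{n\in J}x_n\delta_nz_n$. For $z\in[-1,1]^J$, let $\Psi(z)$ be the expectation of $\Phi$ at independent signs with means $z_n$. Then $\Psi$ is multilinear, $\Psi(0)=4\epsilon$, and $\Phi\le\Psi$ by Jensen's inequality.

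The coordinates of $m'$ have conditionally independent centered increments, so $\Psi(m'_t/2\eta)$ is a martingale. Since $\bar x\in K_\epsilon$,

$$\mathbb E\sum_{n\in J}\bar x_n\delta_nm'_{\tau,n}\le2\eta\,\mathbb E\Phi(m'_\tau/2\eta)\le2\eta\Psi(0)=8\eta\epsilon. \tag{14}$$

The history determines $\bar x$, so Equations 13 and 14 give $\mathbb E\langle\bar x,\xi\rangle\le10\eta\epsilon=\epsilon/64$. Equation 12 now yields $R\ge T_0\epsilon/64\ge LR$, a contradiction. ∎

## 7 Results

Theorem 2 reduces the regret of a team to a geometric calculation. We carry it out for the two domains of §2, using one lemma for both lower bounds.

**Lemma 3 (Tied Arms).** *Suppose a set $Q$ of $2k$ arms has common mean $\beta$, and $x(Q)\le M$ on $K(\mu,\epsilon)$. Suppose also that for some $x\in K(\mu,\epsilon)$, the $k$ largest entries on $Q$ exceed the $k$ smallest by a total of $G$. Then $W(\mu,\epsilon)\ge\frac G2\sqrt{\beta k/M}$.*

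*Proof.* The last $k$ arms of $Q$ have $q_n\le M/k$. Pair each with one of the first $k$, and allot one large and one small entry of $x$ to each pair. Give the large entry to the later arm exactly when its sign is $+1$. The result lies in $K(\mu,\epsilon)$. In Equation 2, the later arms contribute at least the stated amount in expectation, and all other arms contribute zero. ∎

### 7.1 Test Allocation

Consider the model of [1], with $A\le N$ agents on distinct arms. Pad the sensitivities with zeros and sort them as $s_1\ge\dots\ge s_N$. Put

$$\bar s=\frac1N\sum_ns_n,\qquad H=\sum_n|s_n-\bar s|.$$

**Corollary 1 (Distinct Arms).** *For every team,*

$$\tfrac17H\sqrt{T/\bar s}\le\Gamma_T\le9H\sqrt{T/\bar s}.$$

*Hence $R_T^\star+N=\tilde\Theta\big(H\sqrt{T/\bar s}+N\big)$.*

*Proof.* Apply Lemma 3 with $\mu=\mathbf 1$, $k=\lfloor N/2\rfloor$ and $M=N\bar s$. We can take $G$ to be the total absolute deviation from a median, which is at least $H/2$. Thus $W\ge H/(7\sqrt{\bar s})$ for every $\epsilon$, and optimizing $\epsilon$ gives the lower bound.

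For the upper bound, fix a nonincreasing $\mu$, any $\epsilon$, and $x\in K(\mu,\epsilon)$. By convexity, $\sum_n|x_n-\bar s|\le H$. Let $I=\{n:s_n<\bar s/2\}$, so that $|I|\le2H/\bar s$ and $x(I)\le3H$.

The profile $s$ is optimal, so $q_n\ge\bar s/2$ outside $I$. Subtracting $\bar s$ from those coordinates does not change $W$. They therefore contribute at most $H\sqrt{2/\bar s}$.

Take $z$ from Lemma 1(a) for the set $I$. The mixture $(z+s)/2$ shows that $q_n\ge\min\{z_n/2,\bar s/4\}$ on $I$. Hence

$$\sum_{n\in I}x_n/q_n\le2|I|+4x(I)/\bar s\le16H/\bar s.$$

By Cauchy–Schwarz, $I$ contributes at most $H\sqrt{48/\bar s}$. So $W\le9H/\sqrt{\bar s}$, and $\min\{T\epsilon,W^2/\epsilon\}\le W\sqrt T$ finishes the proof. ∎

### 7.2 Poaching Prevention

Now allow every assignment and let the agents detect independently, so that $g(G)=1-\prod_{a\in G}(1-s_a)$. Call $w_a=-\ln(1-s_a)$ the **effort** of agent $a$. An arm with total effort, or **load**, $\ell_n$ has $x_n=1-e^{-\ell_n}$. Put $\Lambda=\sum_aw_a$ and $w=\max_aw_a$.

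**Corollary 2 (Overlapping Detectors).** *Suppose $N\ge4$, $w\le1$, $\Lambda\le N$, and all efforts are at least $w/\kappa$. With $u=\min\{\Lambda/N,\ w+T^{-1/3}\}$,*

$$\kappa^{-2}N\sqrt{uT}\lesssim\Gamma_T\lesssim N\sqrt{uT}.$$

*Proof.* Write $\psi(z)=e^{-z}-1+z\ge0$.

*Upper bound.* Let $\ell^c$ be optimal among all nonnegative real loads with total $\Lambda$, and let $x^c$ be its profile. There is $\lambda\le1$ with $\mu_ne^{-\ell_n^c}=\lambda$ whenever $\ell_n^c>0$.

Lay the agents' efforts end to end, cut the resulting interval into lengths $\ell_n^c$, and assign each agent by its midpoint. The load errors $z_n$ sum to zero, satisfy $|z_n|\le w$, and vanish where $\ell_n^c=0$. So $\langle x^c,\mu\rangle-V(\mu)\le\lambda\sum_n\psi(z_n)\le Nw^2$.

Averaging the loads of any profile $x$ with $\ell^c$ cannot improve on $\ell^c$. This gives

$$\langle x^c-x,\mu\rangle\ge\sum_n\mu_n\big(\sqrt{1-x_n}-\sqrt{1-x_n^c}\big)^2\ge\tfrac14\sum_n\mu_n(x_n-x_n^c)^2.$$

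The inequality between the outer terms extends to $K$ by convexity. For $x,x'\in K(\mu,\epsilon)$, it follows that

$$\sum_n\mu_n|x_n-x'_n|\le4\min\{\Lambda,\ Nw+\sqrt{N\epsilon}\}.$$

Also $\sum_n|x_n-x'_n|/q_n\le2N$. Centering Equation 2 at a fixed $x'$ and applying Cauchy–Schwarz gives $W^2\le8N\min\{\Lambda,Nw+\sqrt{N\epsilon}\}$. Therefore

$$\Gamma_T\lesssim\min\{\sqrt{N\Lambda T},\ N\sqrt{wT}+NT^{1/3}\}\asymp N\sqrt{uT}.$$

*Lower bound.* Put $k=\lfloor N/4\rfloor$, $\epsilon=N\sqrt{u/T}$ and $\lambda=e^{-3}$. Let $h=1$ if $w\ge T^{-1/3}$, and $h=\lceil u/w\rceil$ otherwise.

Choose a set $Q$ of $2k$ arms. Place the $\min\{A,kh\}$ weakest agents on $k$ of them, with at most $h$ per arm. These loads are at most 2, and their total $M_0$ lies between $Nu/(16\kappa)$ and $Nu$. Spread the other agents outside $Q$ with loads $\ell_n^0\le3$. Call the resulting profile $x^0$.

Set $\mu_n=\lambda e^{\ell_n^0}$ outside $Q$ and $\mu_n=\beta$ on $Q$. Up to an additive constant, the reward of any assignment is

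$$\sum_{n\in Q}\varphi(\ell_n)-\lambda\sum_{n\notin Q}\psi(\ell_n-\ell_n^0),\qquad \varphi(\ell)=\beta(1-e^{-\ell})-\lambda\ell. \tag{15}$$

We choose $\beta\in[\lambda,1]$ so that $x^0$ maximizes the first sum to within $\epsilon$.

* If $w\ge T^{-1/3}$, choose $\beta$ with $\varphi(w')=0$, where $w'$ is the largest effort placed on $Q$. Then $\varphi$ is concave and subadditive, nonnegative on $[0,w']$, and nonpositive beyond. So $x^0$ maximizes the sum exactly.
* Otherwise take $\beta=\lambda$, so that $\varphi=-\lambda\psi\le0$. Since $hw\le3T^{-1/3}$ and $u\le2T^{-1/3}$, the shortfall of $x^0$ is at most $\lambda M_0hw/2\le\epsilon$.

Thus $x^0\in K(\mu,\epsilon)$. If an assignment puts effort $M_0+z$ on $Q$, with $z\ge0$, Jensen's inequality shows that the second sum in Equation 15 is at least $z^2/(2N)$. Hence

$$\frac{\lambda}{2N}\big(x(Q)-M_0\big)_+^2\le\Delta_\mu(x)+\epsilon,$$

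and this extends to $K$ by convexity. On $K(\mu,\epsilon)$ we obtain

$$x(Q)\le\min\{\Lambda,\ M_0+2\sqrt{N\epsilon/\lambda}\}\lesssim Nu,$$

because either $u=\Lambda/N$ or $u\ge T^{-1/3}$. Lemma 3 applies to $x^0$ with $G\ge M_0/3$ and gives $W\gtrsim N\sqrt u/\kappa$. Substituting in Equation 2 completes the proof. ∎

The same calculation shows that diversity can change the exponent.

**Corollary 3 (Benefit of Diversity).** *Let $N\ge4$, $T\ge2$ and $J=\lceil\frac13\log_2T\rceil$. A team with $N$ agents of effort $2^{-j}$ for each $j=1,\dots,J$ has $\Gamma_T\asymp NT^{1/3}$. A team of identical agents with the same size and total effort has $\Gamma_T\asymp N\sqrt{T/J}$.*

*Proof.* Put $\gamma=2^{-J}$. We claim that the diverse team can realize every load vector with entries in $\{0,\gamma,2\gamma,\dots\}$ and total $\Lambda=N(1-\gamma)$. Place its agents in decreasing order of effort. When an agent of effort $2^{-j}$ is next, the unfilled loads total more than $N(2^{-j}-\gamma)$. They are multiples of $\gamma$, so one of them is at least $2^{-j}$, and the agent fits there.

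This team therefore has exactly the profiles of $\Lambda/\gamma$ identical agents of effort $\gamma$. Apply Corollary 2 with $w=\gamma$ and with $w=\Lambda/(NJ)$. ∎

## 8 Discussion

Corollary 1 identifies $H$ as the relevant measure of heterogeneity in the model of [1]. When $A=N$, assigning agents uniformly at random has worst-case regret exactly $HT/2$, while learning reduces this to about $H\sqrt{T/\bar s}$. Both quantities scale with $H$, which is consistent with the experiments in [1]. The ratio $s_{\max}/s_{\min}$ in the earlier bound is unnecessary.

Once agents may overlap, heterogeneity can work in the opposite direction. Weak agents let the planner adjust loads finely, so a small estimation error causes only a small reallocation. This explains Corollary 3, in which each team is compared with its own best assignment.

The results have limits. We have not optimized the powers of $L$, and the additive $N$ leaves very small regrets unresolved. Algorithm 1 optimizes over $K$, and we make no claim about its running time for a general interaction rule. The sensitivities must be known, and the rule must treat the arms alike. Extending the characterization to estimated or arm-dependent sensitivities is left open.

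## 9 Conclusion

For every team of known sensitivities and every interaction rule that is symmetric in the arms, one weighted mean width determines the minimax regret, up to logarithmic factors and an additive $N$. An algorithm that replans only logarithmically often attains it. The formula gives the regret of the distinct-arm model at every team size, and it shows that overlapping agents of diverse strengths can learn at a polynomially better rate than identical ones.

## References

[1] L. Gordon, E. Rolf and M. Tambe. Combining diverse information for coordinated action: Stochastic bandit algorithms for heterogeneous agents. ECAI, 2024. arXiv:2408.03405.

[2] P. Lagrée, C. Vernade and O. Cappé. Multiple-play bandits in the position-based model. NeurIPS, 2016.

[3] T. Lattimore, B. Kveton, S. Li and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. NeurIPS, 2018.

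[4] C. Chen, C. Zhao and S. Li. Simultaneously learning stochastic and adversarial bandits under the position-based model. AAAI, 2022.

[5] B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.

[6] J. A. Grant, D. S. Leslie, K. Glazebrook, R. Szechtman and A. N. Letchford. Adaptive policies for perimeter surveillance problems. arXiv:1810.02176.

[7] J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.

[8] A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.

[9] P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.

[10] D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

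[11] B. O. Koopman. The theory of search III: The optimum distribution of searching effort. *Operations Research*, 1957.

[12] R. Huang, T. Lattimore, A. György and C. Szepesvári. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *JMLR*, 2017.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 1994.

[15] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
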